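# Valid and second-order accurate p-values for multivariate change point detection, uniformly in dimension and sample size

Claude

*Autonomous unpublished manuscript*

**Summary.** The likelihood ratio statistic for a change in the mean of $q$ independent normal features is a maximum of dependent chi-square variables. The usual formulas for its tail probability hold in limits that link the threshold to the search window and restrict $q$. We give two explicit formulas that need no such conditions. The first is never smaller than the true p-value $p$, and exceeds it by a factor of at most $1+C/\log(1/p)$. The second contains a second-order correction, and has relative error at most $C/\log^2(1/p)$ once $p$ is below an absolute constant. The constant $C$ does not depend on the number of features, the sample size or the window. Both orders of error are attained, and neither formula uses simulation.

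**Key words:** Boundary crossing; Change point detection; Chi-square process; Likelihood ratio test; Non-asymptotic inference.

## 1. Introduction

This paper seeks analytical p-values for the multivariate change point likelihood ratio test whose accuracy is guaranteed for every study design. The question comes from Barnett (2023), who monitors patients through daily smartphone measurements. In that setting a change must be found within a few days, there may be many features, and repeated testing forces small significance levels. Barnett's Theorem 1 is a tail approximation for a fixed number of features and a growing window, and his simulations show that it is inaccurate for short windows. He therefore proposes a multivariate normal surrogate with a simulated covariance matrix. His Theorem 2 concerns the simulation variance of the resulting p-value, and leaves the error of the surrogate itself unbounded.

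Several finite-sample methods are available. Hawkins (1977) obtained the exact univariate null distribution as a recursion of integrals, by decomposing according to the location of the maximum. Srivastava and Worsley (1986) gave an improved Bonferroni bound for the multivariate problem. Langel (2026) gives guaranteed numerical enclosures for the continuous-time analogue, in which the discreteness of the candidate locations plays no part.

Explicit formulas come mostly from nonlinear renewal theory (Woodroofe, 1982; Siegmund, 1985). The closest result is the leading-order approximation of James, James, and Siegmund (1992) in fixed dimension, which also allows an unknown covariance matrix. Kuriki et al. (2014) and Bai (2018) give leading terms for chi-square processes on grids, again in fixed dimension. Zhang et al. (2010) and Siegmund, Yakir, and Zhang (2011) give leading-order approximations for change intervals with many features. Beyond the leading term, Woodroofe and Takahashi (1982) derived expansions for univariate repeated significance tests, and Fang and Siegmund (2016) proved relative error rates for two univariate scan statistics.

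We add two results. One is an explicit upper bound, valid for all parameter values, whose relative error tends to zero with the p-value uniformly over all designs. The other is a second-order approximation whose remainder is uniform in the dimension, the sample size and the window. To our knowledge both are new.

Section 2 states the model, and Section 3 gives the upper bound. Section 4 gives the second-order formula and the accuracy of both methods. Section 5 compares them with the asymptotic p-value, and Section 6 discusses their limitations. All proofs are in the Appendix.

## 2. Model

Following Barnett (2023), let
$$Y_{ij}=\mu_i+I_{\{j>k\}}\delta_i+\epsilon_{ij}\qquad(i=1,\dots,q;\ j=1,\dots,n),$$
with independent standard normal errors. The null hypothesis $H_0$ is $\delta_1=\dots=\delta_q=0$. With $\bar Y_i$ the average of feature $i$, put
$$U_{ik}=\frac{\sum_{j>k}Y_{ij}-(n-k)\bar Y_i}{\sqrt{k(n-k)/n}},\qquad Z_k=\sum_{i=1}^qU_{ik}^2,\qquad Q=\max_{m_0\le m\le m_1}Z_{n-m}.$$
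A *design* is any choice of integers $q\ge1$ and $1\le m_0\le m_1\le n-1$. We exclude $m=0$ because $Z_n$ is undefined. The integers $m\in[m_0,m_1]$ are the *candidates*.

For $b>0$ write $p=p(b)=\mathrm{pr}(Q\ge b^2)$ under $H_0$. The density of each $Z_k^{1/2}$ and its tail are
$$f(x)=\frac{2^{1-q/2}}{\Gamma(q/2)}x^{q-1}e^{-x^2/2},\qquad \alpha=\int_b^\infty f(x)\,dx .$$

## 3. Methods for estimating p-values

Apart from $f$, the dimension enters our formulas only through
$$\theta(x)=x-\frac{q-1}{x},\qquad \kappa(x)=\theta'(x)=1+\frac{q-1}{x^2}.$$
The effective threshold $\theta$ already appears in Zhang et al. (2010). For a level $x>0$ and a candidate $m$, put
$$M=\frac{m(n-m)}n,\quad \gamma=\frac{\theta(x)}{\sqrt M},\quad y_j=\frac{\gamma\sqrt j}2,\quad J^+=m_1-m,\quad J^-=m-m_0 .$$
Dependence on $m$ and $x$ is suppressed in the notation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $a_J=a_J(\gamma)$ by
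$$a_0=1,\qquad a_J=\frac1J\sum_{j=1}^J\Phi(y_j)\,a_{J-j}.\tag{1}$$
This is the probability that a normal random walk with drift $-\gamma/2$ stays negative for $J$ steps.

Next let $t(m)=\frac12\log\{m/(n-m)\}$ and $\tau_j^\pm=|t(m\pm j)-t(m)|$, and set
$$z_j^\pm=\theta\left\{\frac{\tanh(\kappa\tau_j^\pm/2)}{\kappa}\right\}^{1/2},\qquad d_J^\pm=\sum_{j=1}^J\frac{\phi(y_j)}j\,(z_j^\pm-y_j)\,a_{J-j},$$
$$\bar H(x)=\sum_{m=m_0}^{m_1}a_{J^+}a_{J^-}\exp\left(\frac{d^+_{J^+}}{a_{J^+}}+\frac{d^-_{J^-}}{a_{J^-}}\right).$$

**Theorem 1.** *For every design, the null density of $Q^{1/2}$ is at most $f\bar H$. In particular, for every $b>0$,*
$$p(b)\le\bar p(b):=\min\left\{1,\int_b^\infty f(x)\bar H(x)\,dx\right\}.\tag{2}$$

Thus $\bar p(Q^{1/2})$ is a valid p-value at every sample size. It requires a single one-dimensional integral. With $m^*=m_1-m_0+1$ candidates, one value of $\bar H$ takes $O(m^{*3})$ operations, whatever $q$ and $n$ are.

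## 4. Accuracy of analytical p-values

To state the second-order formula, put
$$\beta=1-\frac{2m}n,\qquad \psi_j=\frac1{\sqrt{2\pi}}\sum_{i=1}^{j-1}\left(\frac ji-1\right)^{1/2},$$
$$g_J^\pm=\frac1{4M}\sum_{j=1}^J\frac{\phi(y_j)}{j}\left\{2(\kappa\mp\beta)\psi_j\pm\beta jy_j\right\}a_{J-j}.\tag{3}$$
The term in $\kappa$ accounts for the mean reversion of the statistics. The terms in $\beta$ account for the unequal spacing of the points $t(m)$. Define
$$H_1(x)=\sum_{m=m_0}^{m_1}a_{J^+}a_{J^-},\qquad H_2(x)=\sum_{m=m_0}^{m_1}(a_{J^+}-g^+_{J^+})(a_{J^-}-g^-_{J^-}),$$
$$\lambda_1=\alpha H_1(b),\qquad \lambda_2=\int_b^\infty f(x)H_2(x)\,dx,\qquad \hat p=1-e^{-\lambda_2}.$$

**Theorem 2.** *There are absolute constants $C$ and $\theta_0$ such that, for every design and every $b$ with $\theta=\theta(b)\ge\theta_0$,*
$$\left|\frac{-\log(1-p)}{\lambda_2}-1\right|\le\frac C{\theta^4},\qquad \left|\frac{-\log(1-p)}{\lambda_1}-1\right|\le\frac C{\theta^2},\qquad \bar p\le\left(1+\frac C{\theta^2}\right)\lambda_1 .\tag{4}$$

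The hypothesis says only that the marginal tail $\alpha$ is small. It does not require $p$ to be small, so the theorem also covers the long windows of Darling and Erdős (1956). The errors can be stated in terms of $p$ alone.

**Corollary 1.** *There are absolute constants $C$ and $p_0>0$ such that, for every design and every $b>0$,*
$$p\le\bar p\le p\left\{1+\frac C{\log(1/p)}\right\},\qquad\text{and}\qquad \left|\frac{\hat p}p-1\right|\le\frac C{\log^2(1/p)}\quad\text{if }p\le p_0.\tag{5}$$
*For $0<\varepsilon<1$, the test that rejects when $\bar p(Q^{1/2})\le\varepsilon$ has size between $\varepsilon/\{1+C/\log(1/\varepsilon)\}$ and $\varepsilon$.*

**Proposition 1.** *Both orders in (5) are attained. There is $c>0$ such that each of the inequalities*
$$\bar p/p-1\ge c/\log(1/p),\qquad|\hat p/p-1|\ge c/\log^2(1/p)$$
*holds along some sequence of designs and thresholds with $p\to0$.*

## 5. Comparison with the asymptotic p-value

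Let $\nu(y)=2y^{-2}\exp\{-2\sum_{j\ge1}j^{-1}\Phi(-y\sqrt j/2)\}$ be the overshoot function of Siegmund (1985). In the regime of Barnett's Theorem 1, our Theorem 2 reduces to a formula of the classical renewal type.

**Corollary 2.** *Fix $q$ and $0<c_1<c_0<\infty$. If $b\to\infty$, $bm_0^{-1/2}\to c_0$, $bm_1^{-1/2}\to c_1$ and $m_1=o(n)$, then*
$$p\sim\frac{2^{1-q/2}}{\Gamma(q/2)}\,b^qe^{-b^2/2}\int_{c_1}^{c_0}\frac{\nu(y)}y\,dy .\tag{6}$$

Barnett's approximation is (6) with $\nu$ replaced by $1$. Since $\nu(y)<1$ for $y>0$, its relative error does not vanish even in this regime. The bounds (5) hold here, for a fixed window of one week, and for any growth of $q$, with the same constants.

## 6. Discussion

The bound $\bar p$ is suited to control of the type I error, since Theorem 1 contains no unspecified constant. The estimate $\hat p$ has a smaller order of error but need not be conservative. We have not evaluated $C$, $\theta_0$ or $p_0$, so the accuracy results give uniform rates and no numerical tolerance at a particular level such as $0.05$.

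All results assume independent normal features with known variance. Estimating the covariance destroys the Markov structure used in the proofs, and that case is not covered.

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Bai, L. (2018). Extremes of locally-stationary chi-square processes on discrete grids. arXiv:1807.11687.

Barnett, I. (2023). Non-asymptotic inference for multivariate change point detection. arXiv:2304.04644.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* **23**, 143–155.

Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. *Annals of Applied Probability* **26**, 2384–2418.

Hawkins, D. M. (1977). Testing a sequence of observations for a shift in location. *Journal of the American Statistical Association* **72**, 180–186.

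James, B., James, K. L., and Siegmund, D. (1992). Asymptotic approximations for likelihood ratio tests and confidence regions for a change-point in the mean of a multivariate normal distribution. *Statistica Sinica* **2**, 69–90.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal* **21**, 501–509.

Kuriki, S., Harushima, Y., Fujisawa, H., and Kurata, N. (2014). Approximate tail probabilities of the maximum of a chi-square field on multi-dimensional lattice points and their applications to detection of loci interactions. *Annals of the Institute of Statistical Mathematics* **66**, 725–757.

Langel, S. (2026). Bounds for the first-passage probability of Bessel processes with square root boundaries. arXiv:2604.04840.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* **12**, 211–227.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

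Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Siegmund, D., Yakir, B., and Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. *Annals of Applied Statistics* **5**, 645–668.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* **41**, 463–501.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Mathematica Scandinavica* **2**, 195–223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* **82**, 323–339.

Srivastava, M. S. and Worsley, K. J. (1986). Likelihood ratio tests for a change in the multivariate normal mean. *Journal of the American Statistical Association* **81**, 199–204.

Vervaat, W. (1979). A relation between Brownian bridge and Brownian excursion. *Annals of Probability* **7**, 143–149.

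Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis*. SIAM.

Woodroofe, M. and Takahashi, H. (1982). Asymptotic expansions for the error probabilities of some repeated significance tests. *Annals of Statistics* **10**, 895–908.

Zhang, N. R., Siegmund, D. O., Ji, H., and Li, J. Z. (2010). Detecting simultaneous changepoints in multiple sequences. *Biometrika* **97**, 631–645.

## Appendix

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute, except in A.5. Besides standard stochastic calculus, we use the following results.

* **Slepian (1962).** Take two centred normal vectors with unit variances. If every correlation of the first is at most the corresponding correlation of the second, then the distribution function of the first is at most that of the second.
* **Prékopa (1973).** The distribution function of a normal vector is log-concave.
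* **Sparre Andersen (1954).** For a random walk $\xi$, $\ \sum_{J\ge0}s^J\mathrm{pr}(\xi_1,\dots,\xi_J<0)=\exp\{\sum_{j\ge1}s^j\mathrm{pr}(\xi_j<0)/j\}$ for $|s|<1$.
* **Kac (1954), Spitzer (1956).** If $\xi_0=0$ and the increments are exchangeable and integrable, then $E\max_{0\le i\le j}\xi_i=\sum_{i=1}^jE\max(\xi_i,0)/i$.
* **Nelson (1973).** Let $X,X'$ be jointly normal standard vectors with cross-covariance $\rho I$. Then $E|v(X)v'(X')|\le\|v\|_r\|v'\|_{r'}$ whenever $r,r'\ge1$ and $(r-1)(r'-1)\ge\rho^2$. Norms refer to the standard normal law.

### A.1 Proof of Theorem 1

*Representation.* Let $X$ be a stationary Ornstein–Uhlenbeck process in $\mathbb R^q$ with covariance $e^{-|t-t'|}I$, and let $R=|X|$. For $m\le m'$,
$$\mathrm{cov}(U_{i,n-m},U_{i,n-m'})=\left\{\frac{m(n-m')}{m'(n-m)}\right\}^{1/2}=e^{-\{t(m')-t(m)\}}.$$
We may therefore take $Z_{n-m}=R\{t(m)\}^2$. The process $R$ is Markov and reversible. For a Brownian motion $W$ it satisfies
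$$dR=-\theta(R)\,dt+\sqrt2\,dW,\tag{A.1}$$
with an added nondecreasing local time term at $0$ when $q=1$.

Put
$$A_J^\pm=\mathrm{pr}\{R(\tau_j^\pm)<x\text{ for }1\le j\le J\mid R(0)=x\}.$$
The maximum is almost surely attained at a single candidate. Decomposing by its location, as in Hawkins (1977), shows that $Q^{1/2}$ has density
$$f(x)\sum_mA^+_{J^+}A^-_{J^-}.\tag{A.2}$$
Replacing $m$ by $n-m$ exchanges the two signs and negates $\beta$. In all one-sided estimates we therefore treat the plus sign only, and drop it.

*Comparison with a normal process.* Write $\theta=\theta(x)$ and $\kappa=\kappa(x)$. Let $V$ solve
$$dV=-\{\theta+\kappa(V-x)\}\,dt+\sqrt2\,dW,\qquad V(0)=x.$$
By concavity, $\theta(r)\le\theta+\kappa(r-x)$. Hence $e^{\kappa t}(R-V)$ is nondecreasing, and $R\ge V$ whenever $R(0)\ge x$.

The variable $V(t)-x$ is normal with mean $-\theta(1-e^{-\kappa t})/\kappa$ and variance $(1-e^{-2\kappa t})/\kappa$. So
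$$\mathrm{pr}\{V(t)<x\}=\Phi\left[\theta\{\tanh(\kappa t/2)/\kappa\}^{1/2}\right].\tag{A.3}$$
For $i<j$, the squared correlation of $V(\tau_i)$ and $V(\tau_j)$ is $(e^{2\kappa\tau_i}-1)/(e^{2\kappa\tau_j}-1)$. Since $\kappa\ge1$, the function
$$j\mapsto e^{2\kappa\tau_j}-1=\left\{\frac{(m+j)(n-m)}{m(n-m-j)}\right\}^\kappa-1$$
is convex, and it vanishes at $0$. The correlation is therefore at most $(i/j)^{1/2}$. For a standard Brownian motion $B$, Slepian's inequality gives
$$A_J\le\mathrm{pr}(B_j<z_j\sqrt j\text{ for }1\le j\le J).\tag{A.4}$$

*A tangent bound.* Let $\mathrm{pr}_*$ and $E_*$ refer to the process $\xi_s=B_s-\gamma s/2$. By Sparre Andersen's identity and (1), $a_J=\mathrm{pr}_*(\xi_1,\dots,\xi_J<0)$.

We use the cyclic shift argument of Spitzer (1956) and Vervaat (1979). Given $\xi_j=0$, the path on $[0,j]$ is a Brownian bridge. Its law is invariant under the shifts $\xi\mapsto\xi_{(i+\cdot)\bmod j}-\xi_i$ for $i=0,\dots,j-1$. Almost surely exactly one shifted path is negative at $1,\dots,j-1$, namely the one for which $\xi_i$ is largest. The bridge is thus negative at these points with probability $1/j$, and its law conditional on this event is the law of that shifted path. We write $E_j$ for expectation under this conditional law.

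The density of $\xi_j$ at $0$ is $j^{-1/2}\phi(y_j)$, and the Markov property gives
$$j^{-1/2}\phi(y_j)\ \mathrm{pr}_*(\xi_i<0\text{ for }1\le i\le J,\ i\ne j\mid\xi_j=0)=j^{-3/2}\phi(y_j)a_{J-j}.\tag{A.5}$$
Let $\Pi(v)=\mathrm{pr}_*(\xi_j<v_j\text{ for }1\le j\le J)$. Then $\Pi(0)=a_J$, and $\partial_j\Pi(0)$ is the quantity (A.5). The right side of (A.4) is $\Pi(v)$ with $v_j=\sqrt j(z_j-y_j)$. By Prékopa's theorem $\log\Pi$ lies below its tangent plane at $0$, so
$$A_J\le a_J\exp(d_J/a_J).\tag{A.6}$$
Substituting in (A.2) proves the theorem. ∎

### A.2 Proof of Theorem 2

Lemmas 1 and 2 collect elementary estimates. Lemma 3 expands $A_J$ over a short range, and Lemma 4 joins the short ranges together. Throughout, $\theta_0$ is a sufficiently large absolute constant.

**Lemma 1.** *Let $b\ge r_0=\sqrt{q-1}$ and $\theta=\theta(b)$. Then*
$$\int_{b+y}^\infty f\le\alpha e^{-\theta y}\quad(y\ge0),\qquad (2\pi)^{-1/2}e^{-(\theta+1)^2}\le\alpha\le e^{-\theta^2/8}.$$

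*Proof.* We have $(\log f)'(r)=-\theta(r)$ and $\theta(r_0)=0$. Also $\theta'\ge1$ everywhere and $\theta'\le2$ on $[r_0,\infty)$. Hence $\theta/2\le b-r_0\le\theta$.

For $r\ge r_0$ we have $f(r+y)\le f(r)e^{-\theta(r)y-y^2/2}$. Integration over $r\ge b$ gives the first claim. Integration over $r\ge r_0$ with $y=b-r_0$ gives the upper bound on $\alpha$.

Finally, $f(r)\le f(r_0)e^{-(r-r_0)^2/2}$ for all $r>0$, so $f(r_0)\ge(2\pi)^{-1/2}$. The lower bound follows from $\alpha\ge f(b+1)\ge f(r_0)e^{-(b+1-r_0)^2}$. ∎

**Lemma 2.** *Let $\theta=\theta(x)\ge1$ and $a_\infty=\lim_Ja_J$.*

1. *If $w_j\ge0$ is nonincreasing, then $\sum_{j=1}^Jw_ja_{J-j}\le2a_J\sum_{j=1}^Jw_j$. In particular, $\sum_{j=1}^Je^{-c\gamma^2j}a_{J-j}\le2a_J/(c\gamma^2)$.*
2. *If $\gamma'\ge\gamma$, then $a_J(\gamma)\le a_J(\gamma')\le(\gamma'/\gamma)^2a_J(\gamma)$.*
3. *$0\le a_J-a_\infty\le a_Je^{-\gamma^2(J+1)/8}$.*
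4. *$|g_J|\le Ca_J/\theta^2$ and $d_J\le Ca_J/\theta^2$.*
5. *If $J'\ge J$, then $|a_J-a_{J'}|+|g_J-g_{J'}|\le Ca_Je^{-\gamma^2(J+1)/40}$.*

*Proof.* Part 1. Since $\Phi(y_j)\ge1/2$, recursion (1) gives $\sum_{i<J}a_i\le2Ja_J$. The sequence $a_{J-j}$ is nondecreasing in $j$, so Chebyshev's sum inequality gives the claim.

Part 2. By (A.5) and part 1,
$$0\le\frac{da_J}{d\gamma}=\sum_{j=1}^J\frac{\phi(y_j)}{2\sqrt j}a_{J-j}\le2a_J\int_0^\infty\frac{\phi(\gamma\sqrt s/2)}{2\sqrt s}\,ds=\frac{2a_J}\gamma .$$

Part 3. Let $w_j=\mathrm{pr}_*(\xi_j>\xi_i\text{ for }0\le i<j)$, and let $T$ be the index at which $(\xi_j)_{j\ge0}$ is largest. Decomposing by the location of the maximum on $\{0,\dots,J\}$ gives $1=\sum_{j=0}^Jw_ja_{J-j}\ge a_J\sum_{j=0}^Jw_j$. Hence
$$\mathrm{pr}_*(T\le J)=a_\infty\sum_{j=0}^Jw_j\le a_\infty/a_J.$$
As $e^{\gamma\xi_j/2}$ is a supermartingale,
$$\mathrm{pr}_*(T>J)\le\mathrm{pr}_*\Big(\sup_{j>J}\xi_j\ge0\Big)\le E_*e^{\gamma\xi_{J+1}/2}=e^{-\gamma^2(J+1)/8}.$$

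Part 4. We have $\psi_j\le j$, $\kappa\le2$ and $|\beta|\le1$. So $g_J=\sum_{j\le J}w_ja_{J-j}$, where $w_j$ does not depend on $J$ and
$$|w_j|\le CM^{-1}e^{-\gamma^2j/10}.\tag{A.7}$$
Part 1 and $M\gamma^2=\theta^2$ now bound $g_J$.

For $d_J$, direct calculation gives $\tanh(\tau_j/2)=j/(MD_j^2)$, where
$$D_j=\{1+j/m\}^{1/2}+\{1-j/(n-m)\}^{1/2}\ge\max(1,\,2-j/M).$$
Since $\tanh(\kappa u)\le\kappa\tanh u$ for $u\ge0$, we get $z_j\le2y_j/D_j\le y_j(1+j/M)$. Thus $d_J\le M^{-1}\sum_jy_j\phi(y_j)a_{J-j}$. As $y_j\phi(y_j)\le Ce^{-\gamma^2j/10}$, part 1 applies again.

Part 5. The bound for $a$ follows from part 3. Put $k=\gamma^2(J+1)$. For $j>(J+1)/2$, (A.7) gives $|w_j|\le CM^{-1}e^{-k/40}e^{-\gamma^2j/20}$. By part 1, these terms contribute $O(a_Je^{-k/40})$ to each of $g_J$ and $g_{J'}$. For the remaining $j$, part 3 gives $0\le a_{J-j}-a_{J'-j}\le a_{J-j}e^{-k/16}$, and part 1 finishes the proof. ∎

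**Lemma 3.** *If $\theta=\theta(x)\ge\theta_0$ and $0\le J\le4M\theta^{-3/2}$, then $A_J=a_J-g_J+O(a_J\theta^{-4})$.*

*Proof.* The case $J=0$ is trivial, so let $J\ge1$.

*Step 1: rescaling.* For real $s\in[0,J]$ put
$$M_s=\frac{(m+s)(n-m-s)}n,\qquad \sigma(s)=M_s^{-1/2},\qquad \tau(s)=t(m+s)-t(m).$$
Then $2\tau'=\sigma^2$, $M_0'=\beta$, $|M_s'|\le1$ and $|M_s''|=2/n\le1/(2M)$. As $J\le M/2$, we have $1/2\le\sigma\sqrt M\le2$, $\sigma'=O(M^{-3/2})$ and $\sigma''=O(M^{-5/2})$.

Start $R$ at $x$ and set $\xi_s=[R\{\tau(s)\}-x]/\sigma(s)$. Then $A_J$ is the probability of $S=\{\xi_1,\dots,\xi_J<0\}$. Let $\zeta$ be the first time that $\xi_s=-\sqrt M$. Until then $R\ge x-2\ge x/2$, because $x\ge\theta$, and (A.1) becomes
$$d\xi_s=dB_s+\{-\gamma/2+\eta(s,\xi_s)\}\,ds,\qquad \eta(s,v)=\frac\gamma2-\frac\sigma2\,\theta(x+\sigma v)-\frac{\sigma'}\sigma v .\tag{A.8}$$

Because $x^2\ge q-1$, for $r\ge x/2$ we have $1\le\theta'(r)\le5$ and $|\theta''(r)|\le16/\theta$. Define
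$$\eta_1(s,v)=\frac{\beta\gamma s-2(\kappa-\beta)v}{4M}.$$
For $0\le s\le J$ and $v\ge-\sqrt M$, Taylor's formula gives
$$|\eta|+|\eta_1|\le\frac{C(\gamma s+|v|)}M,\qquad|\partial_v\eta|\le\frac CM,\qquad|\partial_s\eta|\le C\left(\frac\gamma M+\frac{|v|}{M^2}\right),\tag{A.9}$$
$$|\eta-\eta_1|\le C\left(\frac{\gamma s^2+s|v|}{M^2}+\frac{v^2}{M^{3/2}\theta}\right)\le\frac{C(\gamma s+|v|)^2}{M^2\gamma}.\tag{A.10}$$

Consider the modified process that follows (A.8) until $\zeta$ and has drift $-\gamma/2$ afterwards. Let $\tilde A$ be its probability of $S$. The two processes give the same probability to being negative at all positive integers up to $\min(\zeta,J)$.

After $\zeta$, the modified process returns to $0$ with conditional probability at most $e^{-\gamma\sqrt M}=e^{-\theta}$. For the original process to return by time $J$, $R$ must rise from $x-1/2$ to $x$ in time at most $\tau(J)\le4\theta^{-3/2}$. Its drift there is negative, so this has conditional probability at most $C\exp(-c\theta^{3/2})$. By the strong Markov property,
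$$A_J=\tilde A\{1+O(\theta^{-4})\}.\tag{A.11}$$

*Step 2: change of measure.* Under $\mathrm{pr}_*$ put $\eta_s=\eta(s,\xi_s)I_{\{s<\zeta\}}$ and
$$L_s=\exp\left(\int_0^s\eta_u\,dB_u-\frac12\int_0^s\eta_u^2\,du\right),\qquad K_s=\sqrt s+\gamma s+\sup_{u\le s}|\xi_u| .$$
With $\Psi(s,v)=\int_0^v\eta(s,w)\,dw$, Itô's formula gives, for $s\le\min(\zeta,J)$,
$$\int_0^s\eta_u\,dB_u=\Psi(s,\xi_s)+\int_0^s\left(\frac\gamma2\eta-\partial_s\Psi-\frac12\partial_v\eta\right)(u,\xi_u)\,du .$$
Together with (A.9) and $s\le M$, this yields the pathwise bound
$$|\log L_s|\le CK_s^2/M\qquad(0\le s\le J).\tag{A.12}$$
The hypothesis on $J$ gives $\gamma^2J^2/M\le16/\theta$. Hence
$$K_J^2/M\le C+C\theta^{-3/2}\sup_{s\le J}B_s^2/J.$$
So $\sup_sL_s$ has a finite fourth moment, and $L=1+\int L_s\eta_s\,dB_s$ is a square-integrable martingale. Up to $\zeta$, (A.8) has Lipschitz drift and hence a unique law. Girsanov's theorem gives $\tilde A=E_*(L_JI_S)$.

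*Step 3: an exact identity.* For noninteger $s$ let
$$u(s,v)=\mathrm{pr}_*(\xi_i<0\text{ for integers }i\in(s,J]\mid\xi_s=v).$$
Applying Itô's formula to the continuous martingale $\mathrm{pr}_*(S\mid\xi_w,\,w\le s)$ between consecutive integers gives
$$I_S=a_J+\int_0^JI_{\{\xi_i<0,\ 1\le i<s\}}\,\partial_vu(s,\xi_s)\,dB_s .$$
Here $-\partial_vu(s,v)$ is a sum over integers $j\in(s,J]$. Its $j$th term is the density of $\xi_j$ at $0$ given $\xi_s=v$, multiplied by the conditional probability that $\xi$ is negative at the other integers in $(s,J]$. The Itô isometry, the Markov property and (A.5) now give
$$\tilde A=a_J-\sum_{j=1}^Jj^{-3/2}\phi(y_j)\,a_{J-j}\,E_j\int_0^jL_s\eta_s\,ds .\tag{A.13}$$

*Step 4: evaluation.* Cyclic shifts preserve the range of a path. So under $E_j$ we have $K_j\le\sqrt j(1+2y_j+G)$, where $G$ is distributed as the range of a standard Brownian bridge and has a sub-Gaussian tail. In particular $K_j^2/M\le C+C\theta^{-3/2}G^2$.

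By (A.9), (A.10), (A.12) and $I_{\{\zeta\le s\}}\le K_s^2/M$, for $s\le j$,
$$|L_s\eta_s-\eta_1(s,\xi_s)|\le\frac C{M^2}\left(\frac{K_j^2}\gamma+K_j^3e^{CK_j^2/M}\right).$$
Using $\sqrt j=2y_j/\gamma$, it follows that
$$j^{-3/2}E_j\int_0^j|L_s\eta_s-\eta_1(s,\xi_s)|\,ds\le\frac{C(1+y_j)^5}{M^2\gamma^2}.$$
Now $(1+y_j)^5\phi(y_j)\le Ce^{-\gamma^2j/10}$. By Lemma 2(1), replacing $L_s\eta_s$ with $\eta_1(s,\xi_s)$ in (A.13) costs at most $Ca_J/(M^2\gamma^4)=Ca_J\theta^{-4}$.

The shift at $i$ lowers the integral of a bridge by $j\xi_i$, and the integral of the unshifted bridge has mean zero. Kac's formula, applied to the bridge, therefore gives
$$E_j\int_0^j\xi_s\,ds=-j\sum_{i=1}^{j-1}\frac1i\left\{\frac{i(j-i)}{2\pi j}\right\}^{1/2}=-\sqrt j\,\psi_j .$$
Consequently
$$E_j\int_0^j\eta_1(s,\xi_s)\,ds=\frac{\sqrt j}{4M}\{\beta jy_j+2(\kappa-\beta)\psi_j\},$$
and $\tilde A=a_J-g_J+O(a_J\theta^{-4})$. Combine this with (A.11) and Lemma 2(4). ∎

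From here on, $\theta=\theta(b)\ge\theta_0$ and $h=\theta^{-3/2}$. Call a candidate time $t(m)$ an *exceedance* if $R\{t(m)\}\ge b$. Call an exceedance a *peak* if $R$ is smaller at every other candidate time within distance $h$. Let $N$ be the number of peaks. Counting peaks is the usual declumping device (Aldous, 1989).

**Lemma 4.** *$-\log(1-p)=E(N)\{1+O(\theta^{-4})\}$.*

*Proof. Step 1: short intervals.* If $R(0)\ge b$ and $t\le2/\theta^2$, then (A.3) with $x=b$ gives $\mathrm{pr}\{R(t)\ge b\}\ge\Phi(-1)>1/7$. Apply this at the first exceedance in an interval of length $2/\theta^2$, and use the fact that $R\ge b$ at the right endpoint has probability $\alpha$. The interval thus contains an exceedance with probability at most $7\alpha$.

Any interval of length at most $4$ therefore contains an exceedance with probability at most $\alpha_*=21\theta^2\alpha$. By Lemma 1, $\alpha_*\le e^{-\theta^2/9}$.

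Take two such intervals at distance $s$. Condition on $X$ at their inner endpoints, and apply Nelson's inequality with $r=r'=1+e^{-s}$ to the two conditional probabilities. Since these lie in $[0,1]$,
$$\mathrm{pr}(\text{both intervals contain an exceedance})\le\alpha_*^{2/(1+e^{-s})}.\tag{A.14}$$

For integer $i$, let $\mathcal E_i$ be the event that the block $[i,i+1)$ contains an exceedance. Let $\ell$ be the number of blocks containing a candidate time, and put $D=\sum_i\mathrm{pr}(\mathcal E_i\setminus\mathcal E_{i+1})$. For each of these $\ell$ blocks, $\mathrm{pr}(\mathcal E_i)\ge\alpha$, so (A.14) gives $\mathrm{pr}(\mathcal E_i\setminus\mathcal E_{i+2})\ge\alpha/2$. Since $\mathcal E_i\setminus\mathcal E_{i+2}\subset(\mathcal E_i\setminus\mathcal E_{i+1})\cup(\mathcal E_{i+1}\setminus\mathcal E_{i+2})$, we obtain $D\ge\ell\alpha/4$.

It now suffices to show that both $E(N)$ and $-\log(1-p)$ equal $D+O(\ell\alpha\theta^{-4})$.

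*Step 2: the peaks.* A *run* is a maximal string of consecutive blocks that contain exceedances. The expected number of runs is $D$. The highest exceedance of each run is a peak, so $E(N)\ge D$.

Distinct peaks are more than $h$ apart, and successive exceedances within a run are less than $2$ apart. So if a run has several peaks, each of them has another exceedance at a distance in $(h,3]$.

Divide each of the $\ell$ blocks into $\lceil2/h\rceil$ equal cells. A cell holds at most one peak. The other exceedance lies in one of two intervals of length at most $3$, each at distance $h/2$ from the cell. By (A.14), and since $2/(1+e^{-h/2})\ge1+h/5$,
$$E(N)-D\le C\ell h^{-1}\alpha_*^{1+h/5}\le C\ell\alpha\,\theta^{7/2}e^{-c\sqrt\theta}\le C\ell\alpha\theta^{-4}.$$

*Step 3: the probability of no exceedance.* Put $\rho=e^{-1}$ and $\omega=\alpha_*^{(1-\rho)/2}$, and define
$$\mathcal G_i=\bigcap_{j\ge i}\mathcal E_j^c,\qquad u_i=\mathrm{pr}(\mathcal E_i\mid\mathcal G_{i+1}),\qquad v_i(y)=\frac{\mathrm{pr}\{\mathcal G_i\mid X(i)=y\}}{\mathrm{pr}(\mathcal G_i)}.$$
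Then $1-p=\prod_i(1-u_i)$, and $u_i=0$ outside the $\ell$ blocks. Define the operators
$$Tv(y)=E[v\{X(i+1)\}\mid X(i)=y],\qquad\Delta_iv(y)=E[I_{\mathcal E_i}v\{X(i+1)\}\mid X(i)=y].$$
On functions of mean zero, $T$ has $L^2$ norm $\rho$, by the Hermite expansion.

Put $r=2/(1+\rho)$. Hölder's inequality, followed by Nelson's inequality for $|v|^r$ and $|v'|^r$ with both exponents $1+\rho$, gives
$$E\big|I_{\mathcal E_i}v'\{X(i)\}v\{X(i+1)\}\big|\le\mathrm{pr}(\mathcal E_i)^{1-1/r}\|v'\|_2\|v\|_2 .$$
So $\Delta_i$ has $L^2$ norm at most $\omega$. By the Markov property, $u_i$ is the mean of $\Delta_iv_{i+1}$, and
$$(1-u_i)(v_i-1)=T(v_{i+1}-1)-(\Delta_iv_{i+1}-u_i).$$
Suppose $\|v_{i+1}-1\|_2\le4\omega$. As $\omega$ is small, $\|v_{i+1}\|_2\le2$, so $u_i\le2\omega$ and
$$\|v_i-1\|_2\le\frac{(4\rho+2)\omega}{1-2\omega}\le4\omega.$$
Since $v_i=1$ for large $i$, backward induction gives both bounds for all $i$.

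The Markov property also gives
$$u_i(1-u_{i+1})=E[I_{\mathcal E_i\setminus\mathcal E_{i+1}}v_{i+2}\{X(i+2)\}].$$
Nelson's inequality at times $i+1$ and $i+2$, with exponents $1+\rho^2$ and $2$, yields
$$E\big[I_{\mathcal E_i}\,|v_{i+2}\{X(i+2)\}-1|\big]\le4\omega\,\alpha_*^{1/(1+\rho^2)}\le4\alpha_*^{1.19}.$$
Therefore $-\log(1-u_i)=\mathrm{pr}(\mathcal E_i\setminus\mathcal E_{i+1})+O(\alpha_*^{1.19})$. Sum over the $\ell$ blocks, and note that $\alpha_*^{1.19}\le C\alpha\theta^{-4}$ by Lemma 1. ∎

*Completion of the proof.* Put $\Lambda=\int_b^\infty fH_1$. For $x\ge b$, Lemma 2(2) and $\theta'\le2$ give
$$H_1(b)\le H_1(x)\le\{1+2(x-b)/\theta\}^4H_1(b).$$
Under the density $f/\alpha$ on $[b,\infty)$, Lemma 1 shows that $x-b$ is stochastically smaller than an exponential variable of rate $\theta$. Hence
$$\Lambda=\lambda_1\{1+O(\theta^{-2})\},\qquad\int_{b+1}^\infty fH_1\le Ce^{-\theta/2}\Lambda .\tag{A.15}$$
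By Lemma 2(4), for $x\ge b$,
$$H_2=H_1\{1+O(\theta^{-2})\},\qquad\bar H\le(1+C\theta^{-2})H_1 .\tag{A.16}$$
These prove the third claim in (4), and also that $\lambda_2=\lambda_1\{1+O(\theta^{-2})\}$. By Lemma 4 it remains to show that $E(N)=\lambda_2+O(\Lambda\theta^{-4})$.

Let $I^\pm\le J^\pm$ be the number of candidate times within distance $h$ of $t(m)$ on each side. As in (A.2),
$$E(N)=\int_b^\infty f(x)\sum_mA^+_{I^+}A^-_{I^-}\,dx .$$
Consider one side. Since $\tau'(s)=1/(2M_s)$ and $|M_s-M|\le s$, we have $\tau(s)\ge\frac12\log(1+s/M)$, and $\tau(s)\le s/M$ for $s\le M/2$. The first inequality gives $I\le3hM$. The second gives $I+1\ge hM$ whenever $I<J$, and then $\gamma^2(I+1)\ge\sqrt\theta$ for all $x\ge b$. Whether or not $I<J$, Lemma 2(5) now gives
$$a_I\le2a_J,\qquad a_I-g_I=a_J-g_J+O(a_J\theta^{-4}).$$

For $b\le x\le b+1$ we have $\theta(x)\le\theta+2$, so $I\le4M\theta(x)^{-3/2}$ and Lemma 3 applies. On this range,
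$$\sum_mA^+_{I^+}A^-_{I^-}=H_2(x)+O\{H_1(x)\theta^{-4}\}.$$
For $x>b+1$, both this sum and $H_2(x)$ are $O\{H_1(x)\}$, by (A.6) and Lemma 2(4). Their contributions are $O(e^{-\theta/2}\Lambda)$ by (A.15). This proves Theorem 2. ∎

### A.3 Proof of Corollary 1

The inequality $p\le\bar p$ is Theorem 1. Since $\alpha\le p$, Lemma 1 provides an absolute $p_0\le1/2$ such that $p\le p_0$ implies $\theta\ge\theta_0$ and $\theta^2\ge c\log(1/p)$. For such $p$, (4) gives
$$\bar p\le-(1+C\theta^{-2})\log(1-p)\le(1+C\theta^{-2})(1+p)p,$$
which implies the upper bound in (5). For $p>p_0$, that bound follows from $\bar p\le1$ after enlarging $C$.

The function $1-e^{-\lambda}$ is increasing, concave and zero at the origin, so it does not increase relative errors. The bound for $\hat p$ therefore follows from (4).

Finally, $\bar p$ is continuous and decreases from $1$ to $0$. Let $b$ be the smallest solution of $\bar p(b)=\varepsilon$. The test has size $p(b)\le\varepsilon$, and (5) gives $\varepsilon\le p(b)\{1+C/\log(1/\varepsilon)\}$. ∎

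### A.4 Proof of Proposition 1

In both examples $\theta(b)=\sqrt n$ and $n\to\infty$. There are at most three candidates, so $p\le3\alpha$ and $\log(1/p)\ge cn$ by Lemma 1. By Lemma 1, (A.15) and (A.16), levels $x>b+1$ contribute a relative amount $O(e^{-\sqrt n/2})$. We therefore consider $x\in[b,b+1]$.

For $\bar p$, take $n$ even and the candidates $n/2-1$, $n/2$, $n/2+1$. Then $4M=n+O(1/n)$, $\beta=O(1/n)$ and $\gamma\to2$. For $j\le2$ we have $\tau_j=\{1+O(n^{-2})\}j/(2M)$. Hence $z_j=y_j+O(n^{-2})$ and $\bar p=\Lambda\{1+O(n^{-2})\}$.

On the other hand, $g_1=O(n^{-2})$ and
$$g_2=\frac{\kappa\psi_2\phi(y_2)}{4M}+O(n^{-2})\ge\frac cn.$$
Thus $\lambda_2\le(1-c/n)\Lambda$, and Theorem 2 gives $\bar p/p\ge1+c/n$.

For $\hat p$, take $q=1$, $n$ odd and the candidates $(n\pm1)/2$. The two normal statistics have correlation $(n-1)/(n+1)$. With $z=x/\sqrt n$, this gives $A_1=\Phi(z)-\Phi(-x\sqrt n)$.

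At the lower candidate, $\beta=1/n$ and $4M=n-1/n$. So $y_1=z\{1+1/(2n^2)+O(n^{-4})\}$ and
$$a_1-g_1=\Phi(y_1)-\frac{y_1\phi(y_1)}{n^2-1}=\Phi(z)-\frac{z\phi(z)}{2n^2}+O(n^{-4}).$$
The upper candidate is symmetric. Since $z\to1$, comparison with (A.2) gives $\hat p\le\lambda_2\le(1-c/n^2)p$. ∎

### A.5 Proof of Corollary 2

At $x=b$ we have $\gamma=bm^{-1/2}\{1+o(1)\}$ uniformly over the candidates, so $\gamma$ stays in a compact subset of $(0,\infty)$. Sparre Andersen's identity gives $a_\infty^2=\gamma^2\nu(\gamma)/2$. By Lemma 2(3) and a Riemann sum,
$$H_1(b)=\sum_m\frac{\gamma^2\nu(\gamma)}2+O(1)\sim b^2\int_{c_1}^{c_0}\frac{\nu(y)}y\,dy .$$
For fixed $q$, $\alpha\sim f(b)/b$. Hence $\lambda_1\to0$, and Theorem 2 gives $p\sim\lambda_1$, which is (6). ∎
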